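\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\s}{\mathbf{s}}
\newcommand{\PoA}{\mathit{PoA}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}
\mainmatter

\title{Price of Anarchy of Innovation Diffusion:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Price of Anarchy of Innovation Diffusion: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
The spread of an innovation is often modeled as a coordination game on a
graph. Two neighbors each earn $\alpha$ if both use the innovation, $\beta>0$
if both keep the status quo, and $\gamma$ otherwise, where
$0\le\gamma\le\beta\le\alpha$ and $\gamma<\alpha$. Chen and Wu proved that the
Price of Anarchy (PoA) of this game is at most
$\alpha(\alpha+\beta-2\gamma)/(\alpha\beta-\gamma^2)$, by decomposing the graph
and optimizing a quotient of edge counts.

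We derive the same bound from \emph{one weighted sum of two inequalities}. The
argument shows that the guarantee holds for each player separately. We also
give explicit graphs showing that the bound is the supremum of the PoA over
finite graphs, and we show that it is attained exactly when
$(\beta-\gamma)/(\alpha+\beta-2\gamma)$ is rational.
\end{abstract}

\section{Introduction}
Whether a new technology or convention takes hold in a social network depends
on more than its quality. People benefit from agreeing with their friends, so
a population can settle on an inferior option, or remain divided between two.

The mathematical study of such behavior goes back to threshold models such as
Granovetter's~\cite{granovetter}. Ellison~\cite{ellison} and
Morris~\cite{morris} considered coordination games played between neighbors,
in which the threshold comes from the payoffs, and asked when one action takes
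over the network. Davis et al.~\cite{davis} turned to efficiency, relating the
Price of Anarchy (PoA) of a symmetric two-player coordination game to that of
its networked version.

Chen and Wu~\cite{chenwu} gave an explicit bound on the PoA in terms of the
three payoffs of the game with an innovation and a status quo. They split the
graph into two subgraphs, show that a Nash equilibrium (NE) restricts to each,
and treat the two welfare ratios separately. For the harder one, they bound
the numbers of coordinated edges from below and then maximize a quotient of
three edge counts using its partial derivatives. We know of no later
simplification of this proof.

Another line of work bounds the PoA by averaging over the deviations of a
player. This is the idea of semi-smoothness~\cite{lucier,caragiannis}, a
variant of Roughgarden's smoothness~\cite{roughgarden}, which Anshelevich,
Postl and Wexler~\cite{apw} apply to cut and assignment games. Closest to our
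argument is the \emph{splitting technique} of Kliemann, Shirazi Sheykhdarabadi
and Srivastav~\cite[Lemma~11]{kss}, which adds a player's deviation payoffs
with suitable weights and extends a mean-value argument of
Hoefer~\cite{hoefer}. They state it for payoffs that depend only on the
distance between two colors. Their Proposition~14 gives the bound of Chen and
Wu in the special case where the innovation and the status quo pay equally.

We use the same technique, and claim no credit for it or for the bound. Our
contribution is the observation that the right two weights prove the whole
theorem of~\cite{chenwu}. We address two questions:
\begin{itemize}
  \item Can the bound be read off from a single player?
  \item For which payoffs does a finite network attain it?
\end{itemize}
The weights are those of the classical equalizing mixed strategy of a
$2\times2$ game. Under them every neighbor contributes the same amount,
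whatever she plays. The proof therefore needs no decomposition, no case
distinction and no optimization. The same weights define the adoption
threshold, and the bound turns out to be attained exactly when this threshold
is rational. None of our proofs relies on an outside result.

\section{Game Setting}\label{sec:setting}
We work in the model of~\cite{chenwu}. The players are the nodes of a finite
undirected graph $G=(V,E)$ with at least one edge, and $d_i$ is the degree of
player $i$. Each player chooses the innovation $A$ or the status quo $B$. An
edge whose endpoints choose $s_i$ and $s_j$ pays $W(s_i,s_j)$ to each of them,
where
\[
\begin{array}{c|cc}
 W & \;A\; & \;B\;\\ \hline
 A & \alpha & \gamma\\
 B & \gamma & \beta
\end{array}
\qquad\qquad 0\le\gamma\le\beta\le\alpha,\qquad \beta>0 .
\]
For a profile $\s\in\{A,B\}^V$, the utilities and the social welfare are
\[
 u_i(\s)=\sum_{j:\{i,j\}\in E}W(s_i,s_j),\qquad
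 \SW(\s)=\sum_{i\in V}u_i(\s).
\]
The profile is an NE if no player can raise her utility by changing only her
own strategy.

If $\alpha=\beta=\gamma$, every profile is optimal and the formula
of~\cite{chenwu} reads $0/0$. We set this case aside by assuming
$\gamma<\alpha$. Then $\alpha+\beta-2\gamma$ and $\alpha\beta-\gamma^2$ are
both positive.

\section{Upper Bound for Price of Anarchy}
No edge pays more than $\alpha$, so the welfare is largest when everyone
plays $A$, and its maximum is $\OPT=\alpha\sum_i d_i$.

\begin{definition}
The $\PoA$ is the maximum of $\OPT/\SW(\s)$ over all NEs $\s$.
\end{definition}

We first bound the utility of one player.

\begin{lemma}\label{lem:player}
In any NE $\s$, every player $i$ satisfies
\[
 (\alpha+\beta-2\gamma)\,u_i(\s)\;\ge\;(\alpha\beta-\gamma^2)\,d_i .
\]
\end{lemma}
\begin{proof}
Suppose that $a$ of her neighbors play $A$ and $b$ play $B$. She earns at
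least what either strategy would give her:
\begin{equation}\label{eq:two}
 u_i(\s)\ge\alpha a+\gamma b,\qquad u_i(\s)\ge\gamma a+\beta b .
\end{equation}
Multiply the first inequality by $\beta-\gamma\ge0$ and the second by
$\alpha-\gamma\ge0$, and add. The left side is
$(\alpha+\beta-2\gamma)u_i(\s)$, and the right side is
\begin{equation}\label{eq:identity}
 (\beta-\gamma)(\alpha a+\gamma b)+(\alpha-\gamma)(\gamma a+\beta b)
 =(\alpha\beta-\gamma^2)(a+b),
\end{equation}
where $a+b=d_i$. \qed
\end{proof}

\begin{theorem}[Main Theorem of~\cite{chenwu}]\label{thm:main}
For every graph and all payoffs as in Section~\ref{sec:setting},
\[
 \PoA\le\frac{\alpha(\alpha+\beta-2\gamma)}{\alpha\beta-\gamma^2}.
\]
\end{theorem}
\begin{proof}
For any NE $\s$, summing Lemma~\ref{lem:player} over the players gives
$(\alpha+\beta-2\gamma)\,\SW(\s)\ge(\alpha\beta-\gamma^2)\,\OPT/\alpha$. \qed
\end{proof}

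The proof of the theorem is complete. In the rest of this section we explain
the formula and record what else the argument gives. Put
\[
 q=\frac{\beta-\gamma}{\alpha+\beta-2\gamma}\in\Bigl[0,\frac12\Bigr],\qquad
 \mu=\frac{\alpha\beta-\gamma^2}{\alpha+\beta-2\gamma}.
\]
Identity~\eqref{eq:identity} says that a player who picks $A$ with probability
$q$ expects exactly $\mu$ from each edge, whatever her neighbors do. The bound
is $\alpha/\mu$: the most that an edge can pay, divided by what a player can
secure from it on her own.

\begin{remark}
Since
$\partial\mu/\partial\gamma
 =2(\alpha-\gamma)(\beta-\gamma)/(\alpha+\beta-2\gamma)^2$
is positive for $\gamma<\beta$, more compatibility strictly lowers the bound,
as observed in~\cite{chenwu}.
\end{remark}

\begin{remark}
As usual for averaging arguments~\cite{roughgarden,apw}, the bound extends to
coarse correlated equilibria, and in particular to mixed NEs. These equilibria
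are the distributions over profiles for which~\eqref{eq:two} holds in
expectation for every player. Identity~\eqref{eq:identity} holds at every
profile, so Lemma~\ref{lem:player} and Theorem~\ref{thm:main} hold with
expected utility and expected welfare.
\end{remark}

Chen and Wu deduce that $\PoA\le\alpha/\beta+1$ for every $\gamma$, and they
ask about payoffs that vary from edge to edge. A different pair of weights
carries this corollary over to that setting.

\begin{proposition}\label{pro:hetero}
Let each edge $e$ have its own matrix $W_e$, with $\beta_e>0$ and
$0\le\gamma_e\le\beta_e\le\alpha_e$, and let $\rho=\max_e\alpha_e/\beta_e$.
Then $\PoA\le\rho+1$.
\end{proposition}
\begin{proof}
For both $t=A$ and $t=B$ we have $W_e(A,t)+\rho\,W_e(B,t)\ge\alpha_e$. Adding
the two NE inequalities of player $i$ with weights $1$ and $\rho$ thus gives
$(1+\rho)u_i(\s)\ge\sum_{e\ni i}\alpha_e$. Summed over $i$, the right side is
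the optimal welfare. \qed
\end{proof}

\section{Tightness of the PoA Upper Bound}
\begin{proposition}\label{pro:tight}
Fix payoffs as in Section~\ref{sec:setting}. The supremum of the $\PoA$ over
finite graphs is $\alpha/\mu$, the bound of Theorem~\ref{thm:main}. It is
attained if and only if $q$ is rational.
\end{proposition}

The idea is to leave every player nearly indifferent between $A$ and $B$, so
that little is lost in~\eqref{eq:two}. The construction of~\cite{chenwu}
scales fractional edge counts to integers, which requires $q$ to be rational.
The second construction below works for every $q$.

\begin{proof}
We have $\mu=q\alpha+(1-q)\gamma=q\gamma+(1-q)\beta$. Hence a player of degree
$d$, with $a$ neighbors playing $A$, earns
\begin{equation}\label{eq:threshold}
 \mu d+(\alpha-\gamma)(a-qd)\ \text{ from }A,\qquad
 \mu d+(\beta-\gamma)(qd-a)\ \text{ from }B .
\end{equation}
So $A$ is a best response if $a\ge qd$, and $B$ is one if $a\le qd$. We use
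two constructions.
\begin{itemize}
  \item \emph{Rational $q=k/d$.} In the complete bipartite graph $K_{d,d}$,
  let $k$ players on each side play $A$ and the others $B$. (Examples of this
  kind appear in~\cite{kss} for equal payoffs.) Every player has $a=qd$, so
  this is an NE in which everyone earns $\mu d$. Thus $\PoA=\alpha/\mu$.

  \item \emph{Arbitrary $q$.} Take an integer $d\ge2$ and put
  $k=\lfloor qd\rfloor\le d-1$. Arrange the players in $3$ rows and $d-1$
  columns, and join two of them if they share a row or a column. All degrees
  equal $d$. Let the first $k$ columns play $A$ and the others $B$. A player
  using $A$ has $a=(k-1)+2>qd$, and a player using $B$ has $a=k\le qd$, so
  this is an NE. In both cases $|a-qd|\le1$, so by~\eqref{eq:threshold} nobody
  earns more than $\mu d+\alpha$. Thus $\PoA\ge\alpha d/(\mu d+\alpha)$, which
  tends to $\alpha/\mu$ as $d\to\infty$.
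\end{itemize}

Finally, suppose that $q$ is irrational. Then $\beta>\gamma$, and $a\ne qd$
for every player of degree $d>0$. By~\eqref{eq:threshold}, her best response
earns strictly more than $\mu d$. Summing over the players gives
$\PoA<\alpha/\mu$ on every finite graph. \qed
\end{proof}

We illustrate each construction with an example. For
$(\alpha,\beta,\gamma)=(3,2,1)$, a case also considered in~\cite{chenwu}, we
have $q=1/3$. On $K_{3,3}$ with one adopter of $A$ on each side, the adopters
earn $3+1+1=5$ and the others earn $1+2+2=5$. Everyone earns $9$ at the
optimum, which gives the bound $9/5$ exactly.

For $(\alpha,\beta,\gamma)=(\sqrt2,1,0)$ we have $q=\sqrt2-1$. Taking $d=5$
gives a $3\times4$ array in which two columns play $A$. Six players earn
$3\sqrt2$ and six earn $3$, against $5\sqrt2$ each at the optimum, for a ratio
of about $1.95$. As $d\to\infty$ the ratio tends to $1+\sqrt2$, a value that
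no finite graph reaches.

\section{Conclusion}
The PoA bound of Chen and Wu is a statement about one player at a time. By
randomizing, she can secure $\mu$ per neighbor, so she earns at least this
much in any equilibrium, and she can never earn more than $\alpha$ per
neighbor. Networks in which everyone is nearly indifferent show that the ratio
$\alpha/\mu$ cannot be improved.

For payoffs that vary across edges, Proposition~\ref{pro:hetero} makes no use
of the compatibilities $\gamma_e$. It would be interesting to determine the
exact worst case when they are taken into account.

\end{document}
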